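\documentclass[a4paper,11pt,reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{When the datum minimizes a one-dimensional total variation
functional:\\ a short proof of the sharp exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

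\begin{document}

\maketitle

\begin{abstract}
The functional $\TV(u)+\lambda\norm{u-g}_p^\gamma$ is considered on a bounded interval.
A theorem of Lussardi, Morandotti and Stra states that a piecewise monotone datum $g$ with
at most $\alpha$-growth at the ends of its pieces is the essentially unique minimizer for
large $\lambda$ if $1/\gamma\geq1+1/(p\alpha)$, and that this range of exponents is sharp.
A short proof is given for all $p\in[1,\infty]$: the triangle inequality is applied along
finitely many points and then integrated over their position. The resulting bound on
$\lambda$ is explicit, and it recovers the original one for monotone data and for $p=1$.
For piecewise monotone data and $1<p<\infty$, the original bound on $\lambda$ is shown by
an example to be insufficient, and is corrected.
\end{abstract}

\tableofcontents

\section{Introduction}

Total variation became a standard tool of image processing through the denoising model of
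Rudin, Osher and Fatemi \cite{ROF}. The quadratic fidelity term of that model alters even
a clean image, whereas other fidelity terms can return the input unchanged once their
weight is large enough. This was proved by Chan and Esedo\=glu \cite{CE} for the $L^1$
fidelity and characteristic functions of smooth sets, and by Burger and Osher \cite{BO} for
a non-squared norm under a source condition (see also \cite{BB}). Step functions on an
interval are treated by Cristoferi \cite{Cri}.

Let $I$ be a bounded interval, $g:I\to\R$ a datum, $\lambda,\gamma>0$ and $p\in[1,\infty]$.
We consider
\[
  F(u)=\TV(u)+\lambda\norm{u-g}_p^\gamma ,
\]
where $\TV$ is the pointwise variation, and we ask two questions:
\begin{enumerate}[label=Q\arabic*:]
  \item For which exponents $p,\gamma$ does $g$ minimize $F$ when $\lambda$ is large?
  \item How large does $\lambda$ have to be?
\end{enumerate}

Lussardi, Morandotti and Stra \cite{LMS} found that the answer to Q1 is governed by
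\[
  \gamma_*=\Bigl(1+\frac1{p\alpha}\Bigr)^{-1},
\]
where $\alpha>0$ measures the growth of the datum. If $g$ is piecewise monotone, with at
most $\alpha$-growth at the ends of each piece, and $\gamma\leq\gamma_*$, then $g$ is the
essentially unique minimizer for large $\lambda$ \cite[Theorems 3.8 and 3.10]{LMS}. If $g$
has at least $\alpha$-growth at an endpoint of $I$ and $\gamma>\gamma_*$, then it is never
a minimizer \cite[Theorem 3.4]{LMS}. Most of their work goes into the first statement, for
which they determine the shape of an unknown minimizer. For monotone data they use
rearrangements and the corresponding equality cases. For piecewise monotone data they
confine the minimizer to the range of $g$ on each piece, through a case analysis of local
truncations \cite[Proposition 3.9]{LMS}.

Our proof needs no information on minimizers. We sample an arbitrary function $u$ at
distance $t$ from both ends of each piece. If $u$ has less variation than $g$, the triangle
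inequality forces $\abs{u-g}$ to be large on average over these points, for \emph{every}
small $t$. Taking the $L^p$ norm in $t$ gives
\begin{equation}\label{eq:main}
  \TV(g)\leq\TV(u)+\Lambda\norm{u-g}_p^\gamma ,
\end{equation}
and so $g$ is a minimizer for $\lambda>\Lambda$.

Several ingredients come from \cite{LMS}: the profile $(h-Ct^\alpha)_+$ and its norm, the
comparison of variations along two points per piece, and the use of a truncation to
disprove minimality. There the points are placed near the extreme values of a minimizer,
which is why its shape must be known first. What we add is to let the points move, by the
kind of averaging familiar from proofs of trace inequalities. Estimates like
\eqref{eq:main} are related to the variational source conditions of regularization theory
\cite{HKPS}, but we use no result from that theory.

Section~\ref{sec:prelim} fixes the notation and contains two elementary lemmas.
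Section~\ref{sec:linear} proves both halves of the answer to Q1.
Section~\ref{sec:constants}, on which these proofs do not depend, compares our answer to Q2
with that of \cite{LMS}.

\subsection{Main results and open questions}

\begin{itemize}
  \item \emph{The sharp exponent.} Theorem~\ref{thm:min} proves \eqref{eq:main}, with an
  explicit $\Lambda$, for all the data of \cite[Theorems 3.8 and 3.10]{LMS}, all
  $p\in[1,\infty]$ and all $0<\gamma\leq\gamma_*$, the critical exponent included.
  Theorem~\ref{thm:not-min} reproves the complementary statement \cite[Theorem 3.4]{LMS}.

  \item \emph{The size of $\lambda$.} For monotone data, and for piecewise monotone data
  with $p\in\{1,\infty\}$, our bound on $\lambda$ is at least as good as that of
  \cite{LMS} (Proposition~\ref{prop:compare}). For $1<p<\infty$ the explicit bound in
  \cite[Theorem 3.10]{LMS} cannot be reproduced, because it is false
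  (Example~\ref{ex:steps}). The fault lies in one of its two conditions on $\lambda$.
  Proposition~\ref{prop:corrected} keeps the other one unchanged and corrects the faulty one.
\end{itemize}

One question about constants is left open. For data that are non-constant on each of the
subintervals used in \cite{LMS}, the faulty condition contains an extra factor $p$, due to
a slip in a derivative. For such data we prove the statement without that factor in all
cases, and with it if $p\leq2$ or $\alpha\geq1$ (Remark~\ref{rmk:factor}). We do not decide
whether it can be kept when $2<p<\infty$ and $\alpha<1$. The nonlinear total variation,
which is also studied in \cite{LMS}, is not considered here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

Throughout, $I=(a,b)$ is bounded, $\norm{\cdot}_p$ is the norm of $L^p(I)$, and
$1/\infty=0$. For an interval $J\subseteq I$, the variation $\TV(u;J)$ is the supremum of
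$\sum_j\abs{u(y_{j+1})-u(y_j)}$ over finite increasing sequences in $J$, and
$\TV(u)=\TV(u;I)$. We minimize $F$ among functions of finite variation, without
identifying functions that agree almost everywhere. Such functions are bounded and
measurable, and have one-sided limits $u^\pm$.

\begin{definition}\label{def:datum}
Let $\alpha,C>0$, let $a=x_0<\dots<x_n=b$ be the \emph{nodes}, and let
$I_i=(x_{i-1},x_i)$. A bounded function $g:I\to\R$ is \emph{piecewise monotone with at
most $\alpha$-growth} if it is monotone on each $I_i$, the value $g(x_i)$ lies between
$g^-(x_i)$ and $g^+(x_i)$ for $0<i<n$, and
\begin{equation}\label{eq:growth}
  \abs{g(x)-g^+(x_{i-1})}\leq C(x-x_{i-1})^\alpha,\qquad
  \abs{g(x)-g^-(x_i)}\leq C(x_i-x)^\alpha\qquad\forall x\in I_i .
\end{equation}
\end{definition}

We call $g$ the \emph{essentially unique minimizer} of $F$ if it is a minimizer and every
minimizer agrees with it at every point outside its jump set. A constant datum obviously
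has this property, so we assume that the data in Definition~\ref{def:datum} are not
constant. For these data we write
\[
  H=\sup_Ig-\inf_Ig>0,\qquad \ell=\min_i\abs{I_i},\qquad m=\min\{n,2\},
\]
and we list the one-sided limits at the nodes as $v_{2i-1}=g^+(x_{i-1})$ and
$v_{2i}=g^-(x_i)$. Adding up the variations on the pieces and the jumps between them gives
\begin{equation}\label{eq:tv-g}
  \TV(g)=\sum_{j=1}^{2n-1}\abs{v_{j+1}-v_j}\leq(2n-1)H\leq mnH .
\end{equation}

Finally, let $\kappa=\norm{1-s^\alpha}_{L^p(0,1)}$. For finite $p$, the number $\kappa^p$
is the constant $K(p,\alpha)$ of \cite[Lemma 2.18]{LMS}. For $h,A>0$ the function
$t\mapsto(h-At^\alpha)_+$ vanishes for $t\geq(h/A)^{1/\alpha}$, and the substitution
$t=(h/A)^{1/\alpha}s$ gives
\begin{equation}\label{eq:profile}
  \norm{(h-At^\alpha)_+}_{L^p(0,\infty)}=\kappa\,A^{-1/(p\alpha)}\,h^{1/\gamma_*}.
\end{equation}

\subsection{Technical results}

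In the next two lemmas $g$ is as in Definition~\ref{def:datum}.

\begin{lemma}\label{lem:sampling}
For every $u$ of finite variation and all points $y_1<\dots<y_{2n}$ of $I$,
\[
  \TV(g)-\TV(u)\leq m\sum_{j=1}^{2n}\abs{u(y_j)-v_j}.
\]
\end{lemma}

\begin{proof}
Sum the inequalities
\[
  \abs{v_{j+1}-v_j}\leq\abs{u(y_{j+1})-u(y_j)}+\abs{u(y_j)-v_j}+\abs{u(y_{j+1})-v_{j+1}}
\]
over $1\leq j<2n$ and use \eqref{eq:tv-g}. Each term $\abs{u(y_j)-v_j}$ occurs at most $m$
times.
\end{proof}

\begin{lemma}\label{lem:unique}
If \eqref{eq:main} holds with some constant $\Lambda$ for every $u$ of finite variation,
then $g$ is the essentially unique minimizer of $F$ for every $\lambda>\Lambda$.
\end{lemma}

\begin{proof}
We have $F(u)-F(g)\geq(\lambda-\Lambda)\norm{u-g}_p^\gamma$. Thus $g$ is a minimizer, and
any minimizer $u$ satisfies $u=g$ almost everywhere and $\TV(u)=\TV(g)$. Let $x$ be a
continuity point of $g$. We may count $x$ among the nodes, since the identity in
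\eqref{eq:tv-g} does not use \eqref{eq:growth}. Evaluate $u$ at $x$ and at points where
$u=g$ that approach each node from each available side. In the limit we obtain
$\TV(u)\geq\TV(g)+2\abs{u(x)-g(x)}$, hence $u(x)=g(x)$.
\end{proof}

\section{The sharp exponent}\label{sec:linear}

\subsection{The datum is not a minimizer}

\begin{theorem}\label{thm:not-min}
Let $p\in[1,\infty]$ and let $g$ have finite variation. Suppose that
$g(x)-g^+(a)\geq c(x-a)^\alpha$ on $(a,a+\delta]$ for some $\alpha,c>0$ and
$0<\delta<b-a$. If $\gamma>\gamma_*$, or if $\gamma=\gamma_*$ and
$\lambda<\kappa^{-\gamma}c^{\gamma/(p\alpha)}$, then $g$ does not minimize $F$.
\end{theorem}

\begin{proof}
We may assume $a=0$ and $g^+(0)=0$. For $0<h<c\delta^\alpha$, let $u=g\vee h$ on
$(0,\delta]$ and $u=g$ on $[\delta,b)$. This is consistent because $g(\delta)>h$. Apply
the identity
\[
  \abs{s-t}=\abs{s\vee h-t\vee h}+\abs{s\wedge h-t\wedge h}
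\]
to the values of $g$ along increasing sequences that end at $\delta$ and whose first point
tends to $0$. Since $g\wedge h$ goes from $0$ to $h$, we get
$\TV(g;(0,\delta])\geq\TV(u;(0,\delta])+h$, and so $\TV(g)\geq\TV(u)+h$. Moreover
$\abs{u-g}\leq(h-cx^\alpha)_+$ on $I$. By \eqref{eq:profile},
\[
  F(u)-F(g)\leq-h+\lambda\kappa^\gamma c^{-\gamma/(p\alpha)}h^{\gamma/\gamma_*},
\]
which under either assumption is negative for small $h$.
\end{proof}

\subsection{The datum is the minimizer}

\begin{theorem}\label{thm:min}
Let $g$ be non-constant and piecewise monotone with at most $\alpha$-growth, let
$p\in[1,\infty]$ and let $0<\gamma\leq\gamma_*$. Set
\begin{equation}\label{eq:Lambda}
  r=\min\Bigl\{\frac\ell2,\Bigl(\frac H{2C}\Bigr)^{1/\alpha}\Bigr\},\qquad
  \Lambda=\frac{mnH}{\bigl(\kappa\,(2nr)^{1/p}\,H/2\bigr)^{\gamma}} .
\end{equation}
Then $\TV(g)\leq\TV(u)+\Lambda\norm{u-g}_p^\gamma$ for every $u$ of finite variation.
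Consequently, $g$ is the essentially unique minimizer of $F$ for every $\lambda>\Lambda$.
\end{theorem}

\begin{proof}
We may assume $\TV(u)<\TV(g)$. By \eqref{eq:tv-g} we can then write
\[
  \TV(g)-\TV(u)=mnH\sigma\qquad\text{with }0<\sigma\leq1 .
\]
For $0<t<r$ let $y_{2i-1}(t)=x_{i-1}+t$ and $y_{2i}(t)=x_i-t$. These points are in
increasing order, and $\abs{g(y_j(t))-v_j}\leq Ct^\alpha\leq\frac H2(t/r)^\alpha$.
Lemma~\ref{lem:sampling}, divided by $2mn$, therefore gives
\begin{equation}\label{eq:pointwise}
  \frac H2\bigl(\sigma-(t/r)^\alpha\bigr)_+\leq\frac1{2n}\sum_{j=1}^{2n}\abs{u-g}\bigl(y_j(t)\bigr).
\end{equation}

Take the norm in $L^p(0,r)$ of both sides. The left side vanishes for $t\geq r$, so its
norm is given by \eqref{eq:profile}. On the right, the points $y_j(t)$ run through
disjoint intervals at unit speed, so by Jensen's inequality the norm is at most
$(2n)^{-1/p}\norm{u-g}_p$. This bound is also clear for $p=\infty$. Hence
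\[
  \kappa\,(2nr)^{1/p}\,\frac H2\,\sigma^{1/\gamma_*}\leq\norm{u-g}_p .
\]
Raising to the power $\gamma$, and using $\sigma\leq1$ and $\gamma\leq\gamma_*$, we
conclude that
\[
  \Lambda\norm{u-g}_p^\gamma\geq mnH\sigma^{\gamma/\gamma_*}\geq mnH\sigma=\TV(g)-\TV(u).
\]
The last assertion follows from Lemma~\ref{lem:unique}.
\end{proof}

\begin{remark}[Sharpness]
If $g$ satisfies the growth assumptions of both theorems with the same $\alpha$, then it is
a minimizer for large $\lambda$ exactly when $\gamma\leq\gamma_*$. An example is the Cantor
function, with $\alpha=\log2/\log3$, $c=1/2$ and $C=2$.

There is also little room in the constant $\Lambda$. Take $n$ pieces of equal length
$\ell$, with $C(\ell/2)^\alpha\geq H$. Let $g=\min\{Ct^\alpha,H/2\}$ on the left half of
each piece and $g=H-\min\{Ct^\alpha,H/2\}$ on the right half, where $t$ is the distance to
the nearest node. Then $\TV(g)=(2n-1)H$ and $\norm{H/2-g}_p=\kappa(2nr)^{1/p}H/2$. So the
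constant function $H/2$ has less energy than $g$ whenever
$\lambda<\frac{2n-1}{mn}\Lambda$. This factor equals $1$ for $n=1$ and is always at least
$3/4$.
\end{remark}

\begin{remark}[Flat ends]
Suppose that, for some $r\leq\ell/2$, the datum is constant on the first and on the last
interval of length $r$ in each piece. Then the term $(t/r)^\alpha$ is absent from
\eqref{eq:pointwise}, and the same proof works for all $\gamma\leq1$, with this $r$ and
with $\kappa$ replaced by $1$. For $n=H=1$ it gives $\Lambda\leq2r^{-\gamma/p}$, which
recovers \cite[Theorem 3.7]{LMS}.
\end{remark}

\section{The size of the fidelity parameter}\label{sec:constants}

In this section $g$ is as in Theorem~\ref{thm:min} and $0<\gamma\leq\gamma_*$. Put
\[
  \beta=p+\frac1\alpha=\frac p{\gamma_*},\qquad
  Q=\kappa^{-\gamma}C^{\gamma/(p\alpha)}n^{1-\gamma/p}H^{1-\gamma/\gamma_*}.
\]
The choices $r=(H/2C)^{1/\alpha}$ and $r=\ell/2$ in \eqref{eq:Lambda} show that
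$\Lambda=\max\{\Lambda_C,\Lambda_\ell\}$, where
\begin{equation}\label{eq:two}
  \Lambda_C=m\,2^{(1-1/\beta)\gamma/\gamma_*}Q\leq m\,2^{1-1/\beta}Q,\qquad
  \Lambda_\ell=m\,2^\gamma\kappa^{-\gamma}n^{1-\gamma/p}\ell^{-\gamma/p}H^{1-\gamma}.
\end{equation}

For $n=1$, the hypothesis of \cite[Theorem 3.8]{LMS} is $\lambda>2^{1-1/\beta}Q$. In
\cite[Theorem 3.10]{LMS} each $I_i$ is cut at a point $\xi_i$ into two intervals
$I_i^-$ and $I_i^+$, and the hypotheses are
\begin{align}
  \lambda&>2^{2+1/\beta}Q,\label{eq:A}\\
  \lambda&>2/G(J)\qquad\text{for }J=I_i,\,I_i^-,\,I_i^+\text{ and all }i,\label{eq:B}
\end{align}
with
\[
  G(J)=\gamma\bigl(H\abs I^{1/p}\bigr)^{\gamma-1}\cdot
  \begin{cases}
    \abs J^{1/p}&\text{if $p=1$ or $g$ is constant on $J$},\\[1ex]
    p\displaystyle\min_{e\in\{\inf_Jg,\,\sup_Jg\}}
      \frac{\int_J\abs{g-e}^{p-1}}{\norm{g-e}_p^{p-1}}&\text{otherwise}.
  \end{cases}
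\]

\subsection{Cases in which the original bounds are recovered}

\begin{proposition}\label{prop:compare}
The inequality $\lambda>\Lambda$ holds in each of the following cases:
\begin{enumerate}
  \item $n=1$ and $\lambda>2^{1-1/\beta}Q$;
  \item $p=\infty$ and \eqref{eq:A} holds;
  \item $p=1$ and both \eqref{eq:A} and \eqref{eq:B} hold.
\end{enumerate}
\end{proposition}

\begin{proof}
In every case $\lambda>\Lambda_C$ by \eqref{eq:two}. If $n=1$, then \eqref{eq:growth} at
the midpoint of $I$ gives $H\leq2C(\ell/2)^\alpha$, so $\Lambda=\Lambda_C$. If $p=\infty$,
then $\Lambda$ does not depend on $r$, and again $\Lambda=\Lambda_C$. If $p=1$, then
$\kappa=\gamma_*\geq\gamma$, so $\kappa^{-\gamma}\leq1/\gamma$. One of the intervals
$I_i^\pm$ has length at most $\ell/2$, and $\abs I\geq n\ell$. Thus \eqref{eq:B} gives
$\lambda>4\gamma^{-1}(nH)^{1-\gamma}\ell^{-\gamma}\geq\Lambda_\ell$.
\end{proof}

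\subsection{A counterexample and a correction}

\begin{example}\label{ex:steps}
For any $1<p<\infty$, $\alpha>0$ and $0<\gamma\leq\gamma_*$, conditions \eqref{eq:A} and
\eqref{eq:B} do not imply that $g$ is a minimizer. Divide $I=(0,1)$ into $n$ equal pieces,
let $g$ be alternately $0$ and $1$ on them, and let the $\xi_i$ be their midpoints. Take
$\lambda=n-1$. Condition \eqref{eq:B} reads $n-1>2(2n)^{1/p}/\gamma$, which holds for
large $n$. Since \eqref{eq:growth} holds for every $C>0$, we can then choose $C$ so small
that \eqref{eq:A} holds. However, the constant function $1/2$ has energy
\[
  2^{-\gamma}(n-1)<n-1=F(g).
\]
For these data $\lambda$ must be at least of order $n$, which is the order of
$\Lambda_\ell$.
\end{example}

Condition \eqref{eq:B} originates in the proof of \cite[Proposition 3.9]{LMS}, from a
lower bound for $\norm{f+\delta\mathbf 1_J}_p-\norm f_p$ with $f\geq0$. The bound
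$\abs J^{1/p}\delta$ is obtained there for $f\equiv0$, but it is used when $f$ vanishes
only on $J$, in which case the difference can be of order $\delta^p$. In addition, the
derivative in $\delta$ is computed with an extra factor $p$.

Theorem~\ref{thm:min} already shows that \eqref{eq:B} can be replaced by
$\lambda>\Lambda_\ell$. For completeness we give a second replacement, which keeps the form
of \eqref{eq:B}. Its proof combines Lemma~\ref{lem:sampling} with the convexity and
power-mean estimates used in \cite{LMS}, and again needs no confinement of minimizers.

\begin{proposition}\label{prop:corrected}
Let $p<\infty$, and let $J_1,\dots,J_{2n}$ be the intervals
$I_1^-,I_1^+,\dots,I_n^-,I_n^+$. Set
\[
  d=\min_{e\in\R}\norm{g-e}_p,\qquad B_j=C(4\abs{J_j})^\alpha,\qquad
  G_j=\gamma\,d^{\gamma-p}\int_{J_j}\bigl(B_j-\abs{g-v_j}\bigr)^{p-1}>0 .
\]
If \eqref{eq:A} holds and $\lambda>2/G_j$ for all $j$, then $g$ is the essentially unique
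minimizer of $F$.
\end{proposition}

\begin{proof}
Let $\lambda_0=\max\{4^{\gamma/p}\Lambda_C,2/G_1,\dots,2/G_{2n}\}$. Since
$\gamma/p\leq1/\beta$, the assumptions and \eqref{eq:two} give $\lambda_0<\lambda$. By
Lemma~\ref{lem:unique}, it suffices to prove \eqref{eq:main} with the constant
$\lambda_0$. We may assume $\norm{u-g}_p\leq d$, as otherwise the right side of
\eqref{eq:main} decreases when $u$ is replaced by a constant attaining $d$.

Let $h_j=\inf_{J_j}\abs{u-v_j}$ and $k_j=\min\{h_j,B_j\}$, and define
$f=(k_j-\abs{g-v_j})_+$ on $J_j$. On $J_j$ we have $\abs{u-g}\geq f+(h_j-k_j)$, and
$f=B_j-\abs{g-v_j}$ if $h_j>k_j$. By convexity,
\[
  \norm{u-g}_p^p\geq\norm f_p^p+p\sum_j(h_j-k_j)\int_{J_j}\bigl(B_j-\abs{g-v_j}\bigr)^{p-1}.
\]
The derivative of $s\mapsto s^{\gamma/p}$ is at least $\frac\gamma pd^{\gamma-p}$ on
$(0,d^p]$, so
\begin{equation}\label{eq:split}
  \norm{u-g}_p^\gamma\geq\norm f_p^\gamma+\sum_jG_j(h_j-k_j).
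\end{equation}

Write $\sum_jk_j=nH\sigma$. On $J_j$ we have $f\geq(k_j-Ct^\alpha)_+$, where $t$ is the
distance to the node at the end of $J_j$. This profile is non-increasing, and because
$k_j\leq B_j$ the interval $(0,\abs{J_j})$ covers at least the first quarter of its
support. By \eqref{eq:profile} and Jensen's inequality,
\[
  4\norm f_p^p\geq\kappa^pC^{-1/\alpha}\sum_jk_j^\beta
  \geq2n\,\kappa^pC^{-1/\alpha}(\sigma H/2)^\beta .
\]
Hence $4^{\gamma/p}\Lambda_C\norm f_p^\gamma\geq mnH\sigma^{\gamma/\gamma_*}
\geq\min\{m\sum_jk_j,mnH\}$. Together with \eqref{eq:split}, this yields
\[
  \lambda_0\norm{u-g}_p^\gamma\geq\min\Bigl\{m\sum_jh_j,\ mnH\Bigr\}\geq\TV(g)-\TV(u).
\]
The last step uses \eqref{eq:tv-g} and Lemma~\ref{lem:sampling}, in which we take the
infimum over $y_j\in J_j$.
\end{proof}

\begin{remark}\label{rmk:factor}
Let $1<p<\infty$ and let $g$ be non-constant on $J_j=I_i^\pm$. Let $e$ be the limit of $g$
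at $\xi_i$ from within $J_j$, which is $\inf_{J_j}g$ or $\sup_{J_j}g$. By monotonicity and
\eqref{eq:growth},
\[
  4^\alpha\abs{g-e}=4^\alpha\bigl(\abs{e-v_j}-\abs{g-v_j}\bigr)\leq B_j-\abs{g-v_j}
  \qquad\text{on }J_j .
\]
Since also $d\leq\norm{g-e}_p$ and $d\leq H\abs I^{1/p}/2$, we obtain
\[
  G_j\geq2^{\,2\alpha(p-1)+1-\gamma}\,\frac{G(J_j)}p\geq\frac{G(J_j)}p .
\]
So, for data that are non-constant on every $I_i^\pm$, Proposition~\ref{prop:corrected}
contains \cite[Theorem 3.10]{LMS} with the extra factor $p$ deleted from $G$. For these
data it contains the statement as printed whenever $2\alpha(p-1)+1-\gamma\geq\log_2p$.
This is clear if $\alpha\geq1$. It also holds if $p\leq2$, because then
\[
  2\alpha(p-1)+1-\gamma
  \geq2\Bigl(1-\frac1p\Bigr)\Bigl(p\alpha+\frac1{p\alpha+1}\Bigr)
  \geq2\Bigl(1-\frac1p\Bigr)\geq\log_2p .
\]
For the last inequality, note that the difference of its two sides is concave in $1/p$ and
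vanishes at $p=1$ and $p=2$.
\end{remark}

\end{document}
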